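\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\setlist{itemsep=0.5ex,topsep=1ex,parsep=0pt,label=(\alph*),leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Gq}{\mathrm{Gq}(P,Q)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rh}{\mathcal{R}^{\mathsf{hc}}}
\DeclareMathOperator{\hyp}{hyp}
\DeclareMathOperator{\cay}{cay}
\DeclareMathOperator{\tr}{tr}

\title{Generalized Quadratic Matrix Manifolds:\\
A Global Second-Order Retraction with a Closed-Form Inverse}
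\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study retractions on the manifold $\Gq$ of real $n\times p$ solutions of $X^\top QX=P$, which covers the Stiefel, indefinite Stiefel, and symplectic Stiefel manifolds.
Peng and Gao constructed three retractions on $\Gq$.
Two of them are in general only locally defined, the third has no known closed-form inverse, and their second-order corrections come without inverses.
For every admissible pair $(P,Q)$ and every canonical-like metric, we construct a real-analytic second-order retraction on the whole tangent bundle.
It maps each tangent space diffeomorphically onto an open dense subset of a connected component, and one closed formula inverts it on this entire subset.
After a single factorization of $P$ and $Q$, both directions cost $\cO(n^2p)$ operations, and $\cO(np^2)$ for canonical pairs.
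We also prove that the set missed by the retraction has the least possible dimension, and that no injective rational retraction on a whole tangent space exists when $P$ and $Q$ are skew-symmetric.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Fix $1\le p\le n$, a sign $\varrho\in\{+1,-1\}$, and invertible matrices $P\in\R^{p\times p}$ and $Q\in\R^{n\times n}$ with $P^\top=\varrho P$ and $Q^\top=\varrho Q$.
The generalized quadratic matrix manifold of Peng and Gao~\cite{PG} is
\begin{equation*}
\Gq:=\{X\in\R^{n\times p}:X^\top QX=P\},
\end{equation*}
and the pair $(P,Q)$ is \emph{admissible} when this set is nonempty.
The Stiefel manifold $\mathrm{St}(p,n)$, the indefinite Stiefel manifold, and the symplectic Stiefel manifold $\mathrm{Sp}(p,n)$ arise from identity, signature, and standard symplectic matrices.
The choice $P=Q$ gives the quadratic matrix Lie groups.

Riemannian methods for minimizing a function on $\Gq$ move along a retraction~\cite{AMS,Boumal}, and three properties of this map matter.
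If it is defined on the whole tangent bundle, then every trial step is feasible.
If it has a computable inverse, then points can be pulled back to a tangent space, as required in interpolation~\cite{JZ2} and in conjugate gradient methods~\cite{ZhuSato}.
If it is second-order, then the Riemannian Hessian gives the exact quadratic Taylor model of the pulled-back objective.

The main theorems of~\cite{PG} provide these properties separately.
The Cayley and polar retractions~\cite[Thms.~1 and~3]{PG} are invertible in closed form under spectral conditions, but they break down at some tangent vectors when $\Gq$ is unbounded.
The quasi-geodesic retraction~\cite[Thm.~2]{PG} is global, but it is not injective in general, and no closed-form inverse is known.
The substitution $Z\mapsto Z-\alpha_X(Z)/2$, where $\alpha_X$ is the covariant acceleration, makes each of them second-order~\cite[Sec.~5.4]{PG}.
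This quadratic substitution need not be injective, and undoing it means solving a nonlinear system.
A local retraction can also be made global by squeezing the tangent space into a small ball, but then it reaches only a small part of the manifold.

In this paper, we obtain all three properties from one retraction that reaches almost every point of a connected component.
We make three contributions.
\begin{enumerate}
\item We construct a real-analytic retraction $\Rh$ that maps the whole tangent space at $X$ diffeomorphically onto an open dense subset of the component of $X$, with a closed-form inverse (Theorem~\ref{thm:hc}).
It agrees with the Cayley retraction up to third-order terms.
Square roots are taken only of positive-definite matrices.
\item We replace the quadratic substitution by a diffeomorphism of the tangent space with a closed-form inverse.
The resulting retraction is global, globally invertible on its dense image, and second-order for the canonical-like metric with any prescribed parameter $\beta>0$ (Theorem~\ref{thm:main}).
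Its cost per evaluation has the same order as that of the retractions in~\cite{PG}.
\item We show that two features of this result cannot be improved (Theorem~\ref{thm:sharp}).
No continuous injection of a tangent space misses a set of smaller dimension.
For $\varrho=-1$, no rational map defined on a whole tangent space is injective, so that no Cayley-type rational formula can replace ours.
\end{enumerate}

Section~\ref{sec:preliminaries} sets up the notation and the cost model.
Section~\ref{sec:structure} gives global coordinates on $\Gq$, and Section~\ref{sec:geometry} computes the covariant acceleration that has to be cancelled.
Section~\ref{sec:retraction} proves the three theorems, and Section~\ref{sec:conclusion} lists remaining questions.

\subsection{Existing Retractions and Related Constructions}

Table~\ref{tab:summary} compares the retractions closest to ours.
The Cayley and quasi-geodesic retractions of~\cite{PG} extend earlier ones on $\mathrm{St}(p,n)$ and $\mathrm{Sp}(p,n)$~\cite{WenYin,GSAS,BZ}.
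Zimmermann's polar-factor retraction on $\mathrm{Sp}(p,n)$, described in~\cite[Sec.~5.3]{PG}, has a closed-form inverse but requires an eigenvalue condition.
After~\cite{PG} appeared, Tiep and Son~\cite{TS} introduced an indefinite QR retraction, which is likewise defined and inverted only locally.
On the compact Stiefel manifold, Jensen and Zimmermann~\cite{JZ2} name their polar-light retraction~\cite{JZ1} and the Cayley retraction as the only second-order retractions with closed-form inverses known to them.

\begin{table}[htb]
\centering\small
\caption{Retractions on unbounded Stiefel-type manifolds.}
\label{tab:summary}
\begin{tabular}{@{}lllll@{}}
\toprule
Refs & Manifold & Retraction & Domain & Closed-form inverse\\
\midrule
\cite[Sec.~5.3]{PG} & $\mathrm{Sp}(p,n)$ & Zimmermann's polar factor & restricted & conditional\\
\cite{TS} & indefinite Stiefel & Indefinite QR & restricted & conditional\\
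\cite{PG} & $\Gq$ & Cayley, Polar & restricted & conditional\\
\cite{PG} & $\Gq$ & Quasi-geodesic & global & none known\\
\cite{PG} & $\Gq$ & Second-order Cayley, Polar & restricted & none given\\
\cite{PG} & $\Gq$ & Second-order quasi-geodesic & global & none given\\
\midrule
this work & $\Gq$ & Second-order, dense image & global & on the whole image\\
\bottomrule
\end{tabular}
\end{table}

Our construction draws on several known ideas.
The vector bundle structure of Section~\ref{sec:structure} is an instance of Mostow's fibration of homogeneous spaces~\cite{Mostow}, for which we need explicit formulas.
Lim et al.~\cite{LWY} obtain a related description of the indefinite Grassmannian.
For $p=1$, Xiong et al.~\cite{Xiong} use the splitting of a pseudo-hyperboloid into a sphere and a vector space to replace the exponential and logarithmic maps.
The global Cayley chart of a compact Stiefel manifold is studied by Mac\'ias-Virg\'os et al.~\cite{MPT} and Jauch et al.~\cite{JHD}.
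Matching a Taylor expansion by a composition of shears is a standard device in splitting methods~\cite{MQ} and in the theory of Anders\'en and Lempert~\cite{AL}.
The obstruction to rational formulas uses the virtual Poincar\'e polynomial of McCrory and Parusi\'nski~\cite{MP03}.

\section{Preliminaries and Notation}\label{sec:preliminaries}

\subsection{Notation}

We write $\langle A,B\rangle=\tr(A^\top B)$, $\|A\|=\langle A,A\rangle^{1/2}$, $[A,B]=AB-BA$, $X^\dagger=(X^\top X)^{-1}X^\top$, and $\cay(A)=(I-A)^{-1}(I+A)$.
SPD stands for symmetric positive-definite, and analytic means real-analytic.
The $(P,Q)$-adjoint of an $n\times p$ matrix is abbreviated to $A^\sharp:=P^{-1}A^\top Q$.
By~\cite[Sec.~3]{PG}, $\Gq=\{X:X^\sharp X=I\}$ is a regular level set of a polynomial map, of dimension $d=np-p(p+\varrho)/2$, with tangent spaces
\begin{equation}\label{eq:tangent}
\T_X:=\T_X\Gq=\{Z\in\R^{n\times p}:X^\sharp Z+Z^\sharp X=0\}.
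\end{equation}
We denote the connected component of $X$ by $\mathcal M_X$.

For $\varrho=+1$, let $p_\pm$ and $n_\pm$ count the positive and negative eigenvalues of $P$ and $Q$.
Admissibility then means $p_\pm\le n_\pm$.
Define
\begin{equation}\label{eq:kappa}
\kappa:=\begin{cases}
\min\bigl\{\max(n_s-p_s,1): s\in\{+,-\},\ p_s\ge1,\ n_s\ge2\bigr\},&\varrho=+1,\\
n-p+1,&\varrho=-1,
\end{cases}
\end{equation}
with $\min\emptyset=\infty$.
A set of infinite codimension is understood to be empty.

A pair is \emph{canonical} if both matrices have the form $\mathrm{blkdiag}(I,-I)$, with possibly empty blocks, or both have the form $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$.
Every $Q$ has a normal form $\varPhi_Q^\top Q\varPhi_Q$, with $\varPhi_Q$ orthogonal, that is diagonal for $\varrho=+1$ and block diagonal with skew-symmetric $2\times2$ blocks for $\varrho=-1$.
The same holds for $P$.
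Scaling and permuting the rows of $\varPhi_Q^\top$ and $\varPhi_P^\top$ gives matrices $\breve Q$ and $\breve P$ such that
\begin{equation}\label{eq:congruence}
X\mapsto\breve QX\breve P^{-1}
\end{equation}
maps $\Gq$ onto the manifold of a canonical pair~\cite[Sec.~3.3]{PG}.
Under this map, $A^\sharp$ becomes $\breve PA^\sharp\breve Q^{-1}$.

\subsection{Retractions and Closed Forms}

A \emph{global retraction} is a smooth map $\cR:\T\Gq\to\Gq$ with $\cR_X(Z)=X+Z+\cO(\|Z\|^2)$ at every $X$.
It is \emph{second-order} for a given metric if every curve $t\mapsto\cR_X(tZ)$ has zero covariant acceleration at $t=0$.

By a \emph{closed form} we mean a fixed finite sequence of arithmetic operations, nonsingular linear solves, and square roots of SPD matrices of order at most $p$.
As in~\cite{PG}, such a square root is charged $\cO(p^3)$ operations.
The normal forms of $P$ and $Q$ are computed once, in $\cO(n^3)$ operations, and are not charged to the individual evaluations.
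Let $\mu\ge n$ bound the cost of multiplying a vector by $\varPhi_Q$ or $\varPhi_Q^\top$.
Thus $\mu=\cO(n^2)$ in general and $\mu=\cO(n)$ for canonical pairs.
Applying $Q$ or $\breve Q^{\pm1}$ to a vector costs $\cO(\mu)$, and so does applying $(I+sQ)^{-1}$, $s\in\R$, when $\varrho=-1$.

\section{The Global Structure of \texorpdfstring{$\Gq$}{Gq(P,Q)}}\label{sec:structure}

This section writes $\Gq$ as a vector bundle over a compact manifold and constructs a dense chart of that bundle.
Throughout the section, $(P,Q)$ is canonical, so that $P$ and $Q$ are orthogonal and square to $\varrho I$.

\subsection{Even and Odd Matrices}

For matrices of sizes $n\times p$, $p\times n$, $p\times p$, and $n\times n$, let $\theta(A)$ be $Q^{-1}AP$, $P^{-1}AQ$, $P^{-1}AP$, and $Q^{-1}AQ$, respectively.
If $p=n$, then $P=Q$ and these definitions agree.
The map $\theta$ is a linear involution that respects products, transposes, inverses, and SPD square roots.
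Moreover $A^\sharp=\theta(A)^\top$, and we use this identity to define $A^\sharp$ for the other three sizes.

We call $A$ \emph{even} if $\theta(A)=A$ and \emph{odd} if $\theta(A)=-A$.
Every matrix is uniquely the sum of an even and an odd one, and parities multiply in the usual way.
The \emph{core} of $\Gq$ is the compact subset
\begin{equation*}
\mathcal C:=\{U\in\R^{n\times p}:U\text{ is even},\ U^\top U=I\}.
\end{equation*}
For $\varrho=+1$ the even matrices are the block diagonal ones, and $\mathcal C=\mathrm{St}(p_+,n_+)\times\mathrm{St}(p_-,n_-)$.
For $\varrho=-1$ they are the complex-linear ones, and $\mathcal C$ is the complex Stiefel manifold of orthonormal $p/2$-frames in $\mathbb C^{n/2}$.

For a symmetric matrix $S$, put $\hyp(S):=S+(I+S^2)^{1/2}$.

\begin{lemma}\label{lem:hyp}
The map $\hyp$ is a bijection from the odd symmetric matrices onto the SPD matrices $L$ with $\theta(L)=L^{-1}$, and its inverse is $L\mapsto(L-L^{-1})/2$.
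Every such $L$ satisfies $L^\sharp L=I$.
\end{lemma}

\begin{proof}
The function $s\mapsto s+\sqrt{1+s^2}$ maps $\R$ bijectively onto $(0,\infty)$, with inverse $\ell\mapsto(\ell-\ell^{-1})/2$.
Hence $\hyp$ is a bijection from symmetric to SPD matrices.
Since $\hyp(-S)=\hyp(S)^{-1}$ and $\theta(\hyp(S))=\hyp(\theta(S))$, the conditions $\theta(S)=-S$ and $\theta(L)=L^{-1}$ are equivalent.
Finally, $L^\sharp=\theta(L)^\top=L^{-1}$.
\end{proof}

\subsection{Hyperbolic Coordinates}

Consider the analytic vector bundle over $\mathcal C$
\begin{equation*}
\mathcal E:=\{(U,V,S):U\in\mathcal C,\ V\in\R^{n\times p}\text{ odd},\ U^\top V=0,\ S\in\R^{p\times p}\text{ odd and symmetric}\}.
\end{equation*}

\begin{proposition}\label{prop:coordinates}
The map
\begin{equation}\label{eq:Theta}
\Theta(U,V,S):=(UH+V)L,\qquad H=(I+V^\top V)^{1/2},\quad L=\hyp(S),
\end{equation}
is an analytic diffeomorphism from $\mathcal E$ onto $\Gq$.
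Its inverse at $X$ is computed from
\begin{equation}\label{eq:L}
N=X^\top X,\qquad L=\Bigl(N^{1/2}\bigl(N^{1/2}\theta(N)N^{1/2}\bigr)^{-1/2}N^{1/2}\Bigr)^{1/2}
\end{equation}
as follows: $S=(L-L^{-1})/2$, the odd part of $XL^{-1}$ is $V$, and its even part is $UH$.
\end{proposition}

\begin{proof}
The matrix $H$ is even, and $(UH+V)^\sharp(UH+V)=(UH-V)^\top(UH+V)=I$.
By Lemma~\ref{lem:hyp}, $\Theta$ takes values in $\Gq$.

Let $X\in\Gq$.
Then $N$ is SPD, since $X$ has full column rank.
The substitution $T=N^{1/2}T'N^{1/2}$ shows that
\begin{equation}\label{eq:riccati}
T\,\theta(N)\,T=N
\end{equation}
has exactly one SPD solution, namely $T=L^2$ with $L$ from~\eqref{eq:L}.
Applying $\theta$ to~\eqref{eq:riccati} shows that $\theta(T)^{-1}$ is an SPD solution as well.
Hence $\theta(L)=L^{-1}$, and $X_0:=XL^{-1}$ lies in $\Gq$.
Its Gram matrix is even, because
\begin{equation*}
X_0^\top X_0=L^{-1}NL^{-1}=L\theta(N)L=\theta(X_0^\top X_0).
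\end{equation*}
Write $X_0=E+V$ with $E$ even and $V$ odd.
Evenness of the Gram matrix means $E^\top V+V^\top E=0$.
The even and odd parts of $X_0^\sharp X_0=I$ read $E^\top E-V^\top V=I$ and $E^\top V-V^\top E=0$.
Thus $E^\top V=0$ and $E^\top E=H^2$.
With $U=EH^{-1}$, we obtain $(U,V,S)\in\mathcal E$ and $X=\Theta(U,V,S)$.

Conversely, if $X$ has the form~\eqref{eq:Theta}, then $N=L(I+2V^\top V)L$ and $\theta(N)=L^{-1}(I+2V^\top V)L^{-1}$.
Therefore $L^2$ solves~\eqref{eq:riccati}, which determines $L$ and then $S$, $V$, and $U$.
The formulas in both directions are analytic.
\end{proof}

We write $\pi(X)=U$ for the bundle projection.
The next lemma moves $\pi(X)$ to $X$ by a linear automorphism of $\Gq$.

\begin{lemma}\label{lem:frame}
For $X=\Theta(U,V,S)$, put $\varSigma=VU^\top+UV^\top$ and
\begin{equation*}
G_X:=\hyp(\varSigma)\bigl(I+U(L-I)U^\top\bigr).
\end{equation*}
Then $G_X$ is analytic in $X$, $G_X^\sharp G_X=I$, and $G_XU=X$.
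Both $G_X$ and $G_X^{-1}$ can be applied to an $n\times p$ matrix in closed form with $\cO(np^2)$ operations.
\end{lemma}

\begin{proof}
The matrix $\varSigma$ is odd and symmetric, so that $\hyp(\varSigma)^\sharp=\hyp(\varSigma)^{-1}$.
The adjoint of the second factor is $I+U(L^{-1}-I)U^\top$, which is also its inverse.
Hence $G_X^\sharp G_X=I$.
The SPD matrix $I+U(H-I)U^\top+V(I+H)^{-1}V^\top$ has the square $I+UV^\top VU^\top+VV^\top=I+\varSigma^2$.
Consequently,
\begin{equation*}
\hyp(\varSigma)^{\pm1}=I+U(H-I)U^\top+V(I+H)^{-1}V^\top\pm\varSigma .
\end{equation*}
This gives $G_XU=(UH+V)L$ and the operation count.
\end{proof}

\subsection{A Dense Chart}

Fix $U\in\mathcal C$.
Splitting $U^\top Z$ and $(I-UU^\top)Z$ by parity and using~\eqref{eq:tangent}, we write each $Z\in\T_U$ uniquely as
\begin{equation}\label{eq:blocks}
Z=U(\varOmega+S)+\varDelta+W.
\end{equation}
Here $\varOmega$ is even and skew-symmetric, $S$ is odd and symmetric, $\varDelta$ is even, $W$ is odd, and $U^\top\varDelta=U^\top W=0$.
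Every such quadruple occurs.
Define
\begin{equation}\label{eq:cayley}
F=I-\tfrac12\varOmega+\tfrac14\varDelta^\top\varDelta,\qquad
U'=(2U+\varDelta)F^{-1}-U,\qquad
W'=W-\tfrac12(U+U')\varDelta^\top W.
\end{equation}
The matrix $F$ is nonsingular because its symmetric part is SPD.

\begin{proposition}\label{prop:chart}
The map $\varphi_U(Z):=\Theta(U',W',S)$ is an analytic diffeomorphism from $\T_U$ onto
\begin{equation*}
\mathcal V_U:=\{Y\in\Gq:\det(I+U^\top\pi(Y))\ne0\}.
\end{equation*}
Its inverse is given by $(U',W',S)=\Theta^{-1}(Y)$ and
\begin{equation}\label{eq:cayley-inverse}
\begin{aligned}
F&=2(I+U^\top U')^{-1},&\qquad \varOmega&=F^\top-F,\\
\varDelta&=(U+U')F-2U,& W&=W'-(U+\tfrac12\varDelta)U^\top W'.
\end{aligned}
\end{equation}
Moreover, with $\varGamma=U\varOmega U^\top+\varDelta U^\top-U\varDelta^\top$,
\begin{equation}\label{eq:product}
\varphi_U(Z)=\cay(\tfrac12\varGamma)\bigl(U(I+W^\top W)^{1/2}+W\bigr)\hyp(S).
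\end{equation}
\end{proposition}

\begin{proof}
The matrix $\varGamma$ is even and skew-symmetric.
Hence
\begin{equation*}
K:=\cay(\tfrac12\varGamma)=2(I-\tfrac12\varGamma)^{-1}-I=I+(I-\tfrac12\varGamma)^{-1}\varGamma
\end{equation*}
is even and orthogonal.
From $(I-\varGamma/2)(U+\varDelta/2)=UF$ we get $(I-\varGamma/2)^{-1}U=(U+U')/2$.
Together with $\varGamma W=-U\varDelta^\top W$, this gives $KU=U'$ and $KW=W'$.
Thus $(U',W',S)\in\mathcal E$ and~\eqref{eq:product} holds.

By~\eqref{eq:cayley}, $I+U^\top U'=2F^{-1}$ and $U^\top W'=-F^{-1}\varDelta^\top W$.
These identities yield $\varphi_U(Z)\in\mathcal V_U$ and~\eqref{eq:cayley-inverse}.
In particular, $\varphi_U$ is injective.

For surjectivity, let $(U',W',S)\in\mathcal E$ with $I+U^\top U'$ nonsingular, and define the even matrices $F$, $\varOmega$, and $\varDelta$ by~\eqref{eq:cayley-inverse}.
Then $U^\top\varDelta=0$, and taking Gram matrices in $2U+\varDelta=(U+U')F$ gives
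\begin{equation*}
4I+\varDelta^\top\varDelta=F^\top(2F^{-1}+2F^{-\top})F=2(F+F^\top).
\end{equation*}
Hence the first two equations of~\eqref{eq:cayley} hold.
For the associated $K$, the matrix $W=K^\top W'$ is odd and satisfies $U^\top W=U'^\top W'=0$.
This provides a preimage of $\Theta(U',W',S)$.
All formulas are analytic.
\end{proof}

\begin{lemma}\label{lem:codim}
The set $\mathcal V_U$ lies in $\mathcal M_U$, and $\mathcal M_U\setminus\mathcal V_U$ is semialgebraic of codimension at least $\kappa$.
\end{lemma}

\begin{proof}
The set $\mathcal V_U$ is connected and contains $U$, and all maps involved are semialgebraic.
Since $\pi$ is a vector bundle projection, it suffices to bound the codimension of $\{U':\det(I+U^\top U')=0\}$ in the component of $U$ in $\mathcal C$.
By the equality case of the Cauchy--Schwarz inequality, the determinant vanishes exactly when $U'v=-Uv$ for some unit vector $v$.

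For $\varrho=+1$, the determinant factors, and we treat each $\mathrm{St}(p_s,n_s)$ separately.
Suppose that $1\le p_s<n_s$.
For fixed $v$, the equation $U'v=-Uv$ has codimension $n_s-1$, and $v$ ranges over a sphere of dimension $p_s-1$.
The union has codimension at least $n_s-p_s$.
If $p_s=n_s\ge2$, the determinant is a nonzero analytic function on a connected manifold, and the codimension is at least $1$.
In the remaining cases, the component of the factor is a point, at which the determinant is nonzero.

For $\varrho=-1$, the equation has codimension $n-1$ and depends only on the complex line through $v$.
These lines form a manifold of real dimension $p-2$, which gives codimension at least $n-p+1$.
\end{proof}

\section{Covariant Acceleration under the Canonical-Like Metric}\label{sec:geometry}

In this section $(P,Q)$ is an arbitrary admissible pair, because~\eqref{eq:congruence} does not preserve the metric.
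For $\beta>0$, the canonical-like metric of~\cite[Sec.~4.1]{PG} is
\begin{equation*}
g^\beta_X(Z_1,Z_2)=\langle Z_1,M_XZ_2\rangle,\qquad M_X=\beta QXX^\top Q^\top+I-XX^\dagger.
\end{equation*}
We describe $Z\in\T_X$ by the coordinates
\begin{equation}\label{eq:AD}
A=X^\top QZ,\quad D=(I-XX^\dagger)Z,\qquad\text{so that}\qquad Z=XP^{-1}A+(I-XX^\sharp)D.
\end{equation}
They identify $\T_X$ with the space of all pairs satisfying $A^\top=-\varrho A$ and $X^\top D=0$, and $g_X^\beta(Z,Z)=\beta\|A\|^2+\|D\|^2$.
We also put
\begin{equation*}
Q_X:=Q(I-XX^\sharp),\qquad C:=(X^\sharp-X^\dagger)^\top.
\end{equation*}
These matrices satisfy $Q_X^\top=\varrho Q_X$, $X^\top Q_X=0$, and $X^\top C=0$.

The second derivative of the Cayley retraction along $tZ$ at $t=0$ is~\cite[Sec.~5.4]{PG}
\begin{equation}\label{eq:jet}
\chi_X(Z):=(I-XX^\sharp)ZX^\sharp Z-XZ^\sharp Z.
\end{equation}
Peng and Gao express the corresponding covariant acceleration through the Christoffel operator.
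We need it term by term in the coordinates~\eqref{eq:AD}.

\begin{proposition}\label{prop:alpha}
Let $\gamma$ be a curve on $\Gq$ with $\gamma(0)=X$, $\dot\gamma(0)=Z$, and $\ddot\gamma(0)=\chi_X(Z)$.
Its covariant acceleration $\alpha_X(Z)$ at $t=0$ under $g^\beta$ has the coordinates
\begin{equation}\label{eq:alpha}
\begin{aligned}
\alpha_A&=[P^{-1},A^2]-\frac{\varrho}{2\beta}[P^{-1},D^\top D],\\
\alpha_D&=2\beta\varrho\,Q_XDA-DAP^{-1}+D(C^\top D-D^\top C)+CD^\top D.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
The weight $M_X$ defines a metric on a neighborhood of $\Gq$.
By the Koszul formula, every $Y\in\T_X$ satisfies
\begin{equation}\label{eq:koszul}
g_X^\beta(\alpha_X(Z),Y)=g_X^\beta(\ddot\gamma(0),Y)+\langle\dot M[Z]Z,Y\rangle-\tfrac12\langle Z,\dot M[Y]Z\rangle,
\end{equation}
where the directional derivative $\dot M[Y]$ of $M_X$ is the sum of $\beta QYX^\top Q^\top-(I-XX^\dagger)YX^\dagger$ and its transpose.
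With $\varXi:=X^\dagger Z=P^{-1}A-C^\top D$, we find
\begin{equation*}
\begin{aligned}
\dot M[Z]Z&=\beta\varrho(QZA+QXZ^\top QZ)-D\varXi-(X^\dagger)^\top D^\top D,\\
\tfrac12\langle Z,\dot M[Y]Z\rangle&=-\langle\beta\varrho\,QZA+D\varXi^\top,Y\rangle.
\end{aligned}
\end{equation*}
The last two terms of~\eqref{eq:koszul} therefore add up to $\langle\mathcal K,Y\rangle$, where
\begin{equation*}
\mathcal K=\beta\varrho(2QZA+QXZ^\top QZ)-D(\varXi-\varXi^\top)-(X^\dagger)^\top D^\top D.
\end{equation*}
If $Y$ has coordinates $(A',D')$, then $\langle\mathcal K,Y\rangle=\langle P^{-\top}X^\top\mathcal K,A'\rangle+\langle(I-XX^\sharp)^\top\mathcal K,D'\rangle$.
Using $(I-XX^\sharp)^\top=I-QXP^{-1}X^\top$, we obtain
\begin{equation*}
\begin{aligned}
P^{-\top}X^\top\mathcal K&=\beta Z^\top QZ+P^{-1}(2\beta A^2-\varrho D^\top D),\\
(I-XX^\sharp)^\top\mathcal K&=2\beta\varrho\,Q_XDA-D(\varXi-\varXi^\top)+CD^\top D.
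\end{aligned}
\end{equation*}
The first term of~\eqref{eq:koszul} equals $-\beta\langle Z^\top QZ,A'\rangle+\langle DP^{-1}A,D'\rangle$, and the terms containing $Z^\top QZ$ cancel.
For symmetric $T$, the orthogonal projection of $P^{-1}T$ onto $\{A':A'^\top=-\varrho A'\}$ is $[P^{-1},T]/2$.
This gives $\alpha_A$.
The identity $P^{-1}A-\varXi+\varXi^\top=-AP^{-1}+C^\top D-D^\top C$ gives $\alpha_D$.
\end{proof}

\section{Retraction}\label{sec:retraction}

We first turn the chart $\varphi_U$ into a global retraction with second derivative~\eqref{eq:jet}.
We then cancel the acceleration~\eqref{eq:alpha} without changing the image or losing the inverse.

\subsection{Hyperbolic Cayley Retraction}

Let $(P,Q)$ be canonical and $U\in\mathcal C$.
In the blocks of~\eqref{eq:blocks}, define $\psi_U:\T_U\to\T_U$ by performing the following updates in order, each with the current values of the other blocks:
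\begin{equation}\label{eq:psi}
\begin{gathered}
\varDelta\leftarrow\varDelta-\tfrac12WS,\qquad
W\leftarrow W-\tfrac12\varDelta S,\qquad
S\leftarrow S+\tfrac12(\varDelta^\top W+W^\top\varDelta),\\
(W,S)\leftarrow(W\varLambda,\ \varLambda^\top S\varLambda)\quad\text{with }\varLambda=\cay(\tfrac14\varOmega).
\end{gathered}
\end{equation}
The matrix $\varLambda$ is even and orthogonal, and every update preserves the conditions listed after~\eqref{eq:blocks}.
Each of the first three is undone by changing its sign, and the last by transposing $\varLambda$.
Thus $\psi_U$ is an analytic diffeomorphism with a closed-form inverse.

\begin{definition}
For a canonical pair, the \emph{hyperbolic Cayley retraction} is
\begin{equation}\label{eq:hc}
\Rh_X(Z):=G_X\,\varphi_U\bigl(\psi_U(G_X^{-1}Z)\bigr),\qquad U=\pi(X),
\end{equation}
and $\mathcal V_X:=G_X\mathcal V_U$.
For a general pair, $\Rh_X$ and $\mathcal V_X$ are pulled back by~\eqref{eq:congruence}.
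\end{definition}

\begin{theorem}\label{thm:hc}
For every admissible pair, $\Rh$ is an analytic global retraction, and
\begin{equation}\label{eq:expansion}
\Rh_X(Z)=X+Z+\tfrac12\chi_X(Z)+\cO(\|Z\|^3).
\end{equation}
Each $\Rh_X$ is an analytic diffeomorphism from $\T_X$ onto the open set $\mathcal V_X\subseteq\mathcal M_X$, whose complement in $\mathcal M_X$ has codimension at least $\kappa$.
The map and its inverse have closed forms of cost $\cO(\mu p+np^2)$.
\end{theorem}

\begin{proof}
The expression~\eqref{eq:jet} transforms in the same way as $X$ and $Z$ under~\eqref{eq:congruence}, and applying~\eqref{eq:congruence} or its inverse costs $\cO(\mu p+np^2)$.
We may therefore assume that the pair is canonical.

By Lemma~\ref{lem:frame}, multiplication by $G_X$ is a linear automorphism of $\Gq$ that maps $\mathcal M_U$ onto $\mathcal M_X$ and $\T_U$ onto $\T_X$.
Proposition~\ref{prop:chart} and Lemma~\ref{lem:codim} now give the assertions about $\mathcal V_X$, with
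\begin{equation*}
(\Rh_X)^{-1}(Y)=G_X\,\psi_U^{-1}\bigl(\varphi_U^{-1}(G_X^{-1}Y)\bigr),\qquad Y\in\mathcal V_X.
\end{equation*}
The formulas in both directions are jointly analytic in their arguments.
They use a bounded number of operations on $n\times p$ and $p\times p$ matrices, each of cost $\cO(np^2)$.

Since $\chi_X(G_XZ)=G_X\chi_U(Z)$ and $G_U=I$, it remains to prove~\eqref{eq:expansion} at $X=U$.
Up to third-order terms, the factors of~\eqref{eq:product} are $I+\varGamma+\varGamma^2/2$, $U+W+UW^\top W/2$, and $I+S+S^2/2$.
We have $\varGamma U=U\varOmega+\varDelta$, $\varGamma\varDelta=-U\varDelta^\top\varDelta$, and $\varGamma W=-U\varDelta^\top W$.
Hence the linear term of $\varphi_U$ is $Z$, and twice its quadratic term is
\begin{equation*}
U(\varOmega^2+2\varOmega S+S^2-\varDelta^\top\varDelta-2\varDelta^\top W+W^\top W)+\varDelta\varOmega+2(\varDelta+W)S.
\end{equation*}
Since $\varLambda=I+\varOmega/2+\cO(\|Z\|^2)$, the linear term of $\psi_U$ is also $Z$, and twice its quadratic term is
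\begin{equation*}
U(S\varOmega-\varOmega S+\varDelta^\top W+W^\top\varDelta)+W\varOmega-(\varDelta+W)S.
\end{equation*}
The quadratic terms add under composition, and the two displays sum to
\begin{equation*}
(\varDelta+W)(\varOmega+S)+U\bigl((\varOmega+S)^2-(\varDelta-W)^\top(\varDelta+W)\bigr).
\end{equation*}
This equals $\chi_U(Z)$, because $U^\sharp Z=\varOmega+S$ and $Z^\sharp=-(\varOmega+S)U^\top+(\varDelta-W)^\top$.
\end{proof}

\subsection{Invertible Second-Order Corrections}

Let $h_X:\T_X\to\T_X$ be a family of homogeneous quadratic maps.
A \emph{realization} of $h$ is a family of bijections $\varPsi_X$ of $\T_X$ with
\begin{equation*}
\varPsi_X(Z)=Z+h_X(Z)+\cO(\|Z\|^3),
\end{equation*}
such that $\varPsi_X(Z)$ and $\varPsi_X^{-1}(Z)$ are analytic in $(X,Z)$ and have closed forms.
Composing realizations of $h$ and $h'$ gives a realization of $h+h'$.
The following lemma handles terms in which a variable is updated by a quadratic function of itself.

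\begin{lemma}\label{lem:shear}
Let $v\in\T_X$, and let $q$ be a positive semidefinite quadratic form on $\T_X$ with associated symmetric bilinear form $q(\cdot,\cdot)$.
Suppose that both are given by closed forms that are analytic in $X$.
Then $Z\mapsto q(Z)v$ is realized by
\begin{equation*}
\varPsi_X(Z)=Z+\frac{2q(Z)}{1+\sqrt{1+4(1+q(v))q(Z)}}\,v,\qquad
\varPsi_X^{-1}(Y)=Y-\frac{\sqrt{b^2+4q(Y)}-b}{2}\,v,
\end{equation*}
where $b=1+2q(Y,v)$.
\end{lemma}

\begin{proof}
The coefficient $\tau$ of $v$ in $\varPsi_X(Z)$ is the unique nonnegative root of $\tau+(1+q(v))\tau^2=q(Z)$.
In particular, $\tau=q(Z)+\cO(\|Z\|^4)$.
Substituting $Z=Y-\tau v$ shows that the preimages of $Y$ are the points $Y-\tau v$ with
\begin{equation*}
\tau\ge0,\qquad\tau^2+b\tau-q(Y)=0.
\end{equation*}
If $q(Y)>0$, the two roots have opposite signs.
If $q(Y)=0$, then $q(Y,v)=0$ by the Cauchy--Schwarz inequality, and the roots are $0$ and $-1$.
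In both cases exactly one root is nonnegative and the discriminant is positive.
This proves the formula for the inverse and its analyticity.
\end{proof}

For linear maps $\ell_1,\ell_2:\T_X\to\R^m$, the identity
\begin{equation}\label{eq:polarization}
\langle\ell_1Z,\ell_2Z\rangle\,v=\tfrac14\|\ell_1Z+\ell_2Z\|^2\,v+\tfrac14\|\ell_1Z-\ell_2Z\|^2\,(-v)
\end{equation}
shows that its left-hand side is realized by two applications of Lemma~\ref{lem:shear}.

\begin{proposition}\label{prop:correction}
For every admissible pair and every $\beta>0$, the family $-\alpha_X/2$ has a realization $\varPsi$ such that $\varPsi_X$ and $\varPsi_X^{-1}$ cost $\cO(\mu p+np^2)$.
\end{proposition}

\begin{proof}
Passing to and from the coordinates~\eqref{eq:AD} and forming $QX$, $X^\sharp$, and $C$ fit within the stated cost.
Each of the six terms of~\eqref{eq:alpha} satisfies the constraint on its block.
It therefore suffices to realize an arbitrary constant multiple $\lambda$ of each term.
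Let $d_j$ and $c_j$ denote the columns of $D$ and $C$, and let $e_j$ be the standard basis vectors of $\R^p$.

\textit{Step 1: The term $[P^{-1},D^\top D]$.}
Use $A\leftarrow A+\lambda[P^{-1},D^\top D]$.
It fixes $D$ and is undone by changing the sign.

\textit{Step 2: The term $[P^{-1},A^2]$.}
Conjugating $P$ and $A$ by $\varPhi_P$, we may assume that $P^{-1}$ has one nonzero entry in each row and column.
Expand the term in the basis consisting of $e_ie_j^\top-\varrho e_je_i^\top$ for $i<j$ and, if $\varrho=-1$, of the matrices $e_ie_i^\top$.
Each coefficient is an entry of $\lambda[P^{-1},A^2]$.
It is therefore the inner product of two vectors of length $2p$ whose entries are constant multiples of entries of $A$.
By~\eqref{eq:polarization}, each summand has a realization that changes at most two entries and costs $\cO(p)$ in either direction.
The total is $\cO(p^3)$.

\textit{Step 3: The term $DAP^{-1}$.}
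With $T=\lambda AP^{-1}$, use $D\leftarrow D\bigl(I+T/(1+\|T\|^2)\bigr)$.
The right factor depends only on $A$, and it is nonsingular because $\|T\|/(1+\|T\|^2)\le1/2$.

\textit{Step 4: The term $Q_XDA$.}
Put $s=\tr(A)/p$.
Subtracting suitable multiples of the matrices $(e_j+e_{j+1})(e_j-e_{j+1})^\top$, $j<p$, clears the diagonal of the traceless matrix $A-sI$.
Splitting the remainder into its columns gives
\begin{equation*}
A=sI+\sum_{k=1}^{2p-1}a_kb_k^\top,\qquad b_k^\top a_k=0,
\end{equation*}
where $b_k$ is constant and $a_k$ is linear in $A$.
The linear operator $D\mapsto Q_XDa_kb_k^\top$ squares to zero.
Hence $D\leftarrow D+\lambda Q_XDa_kb_k^\top$ is undone by changing the sign, and it costs $\cO(\mu+np)$.

If $\varrho=+1$, then $A$ is skew-symmetric and $s=0$.
If $\varrho=-1$, we also use $D\leftarrow(I+\lambda sQ_X)D$.
Both $I+\lambda sQ_X$ and $I+\lambda sQ$ are nonsingular, since $Q_X$ and $Q$ are skew-symmetric.
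They differ by $\lambda s(QX)X^\sharp$, which has rank at most $p$.
The Sherman--Morrison--Woodbury formula therefore inverts this update in $\cO(\mu p+np^2)$ operations.

\textit{Step 5: The term $D(C^\top D-D^\top C)$.}
Its $j$th column is $\sum_{i\ne j}(c_i^\top d_j-c_j^\top d_i)d_i$.
For each ordered pair $i\ne j$, use
\begin{equation*}
d_j\leftarrow d_j+\eta\,(c_i^\top d_j-c_j^\top d_i)\,d_i,\qquad\eta=\frac{\lambda}{1+(\lambda c_i^\top d_i)^2}.
\end{equation*}
This update fixes $d_i$ and $\eta$, and it multiplies $c_i^\top d_j-c_j^\top d_i$ by $1+\eta c_i^\top d_i\ge1/2$.
Its inverse has the same form, with $\eta$ replaced by $-\eta/(1+\eta c_i^\top d_i)$.
Each pair costs $\cO(n)$.

\textit{Step 6: The term $CD^\top D$.}
We have $\lambda CD^\top D=\sum_{i,j}\langle d_i,d_j\rangle\,\lambda c_ie_j^\top$.
By~\eqref{eq:polarization}, each of the $p^2$ summands has a realization that changes one column and costs $\cO(n)$ in either direction.

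All these updates and their inverses preserve the constraints $A^\top=-\varrho A$ and $X^\top D=0$ and are analytic in $(X,Z)$.
Their composition in any fixed order is the required realization.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $(P,Q)$ be admissible, let $\beta>0$, and let $\varPsi$ be as in Proposition~\ref{prop:correction}.
Then
\begin{equation*}
\cR_X(Z):=\Rh_X(\varPsi_X(Z))
\end{equation*}
defines an analytic retraction on the whole tangent bundle of $\Gq$ with the following properties.
\begin{enumerate}
\item For every $X$, the map $\cR_X$ is an analytic diffeomorphism from $\T_X$ onto the open dense subset $\mathcal V_X$ of $\mathcal M_X$.
The complement $\mathcal M_X\setminus\mathcal V_X$ has codimension at least $\kappa$, and it is empty if $\kappa=\infty$.
\item The retraction $\cR$ is second-order for the canonical-like metric $g^\beta$.
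\item The map $\cR_X$ on $\T_X$ and its inverse on all of $\mathcal V_X$ have closed forms of cost $\cO(\mu p+np^2)$.
This is $\cO(n^2p)$ for dense pairs and $\cO(np^2)$ for canonical pairs.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\varPsi_X$ is a diffeomorphism of $\T_X$ with $\varPsi_X(Z)=Z+\cO(\|Z\|^2)$, the retraction property and assertions (a) and (c) follow from Theorem~\ref{thm:hc} and Proposition~\ref{prop:correction}.
By~\eqref{eq:expansion}, the curve $t\mapsto\cR_X(tZ)$ has velocity $Z$ and second derivative $\chi_X(Z)-\alpha_X(Z)$ at $t=0$.
By the Koszul formula~\eqref{eq:koszul}, adding a tangent vector to the second derivative adds the same vector to the covariant acceleration.
Proposition~\ref{prop:alpha} thus gives the acceleration $\alpha_X(Z)-\alpha_X(Z)=0$, which proves (b).
\end{proof}

\begin{remark}
Every step $Z$, however long, can be recovered from its endpoints $X$ and $\cR_X(Z)$.
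Moreover, the differentiated retraction $\mathrm D\cR_X(Z)$ is an invertible vector transport for every $Z$.
\end{remark}

\subsection{Optimality}

We next ask whether the missed set can be made thinner, and whether the square roots can be removed.
A map is called \emph{rational} here if its entries are quotients of polynomials whose denominators have no real zeros.

We use two facts about the class $\mathcal{AS}$ of Boolean combinations of arc-symmetric sets.
This class contains the real algebraic sets and is closed under Boolean operations and products.
First, the image of an $\mathcal{AS}$ set under an injective map with $\mathcal{AS}$ graph is an $\mathcal{AS}$ set~\cite{Par}.
Second, every $\mathcal{AS}$ set $\mathcal A$ has a virtual Poincar\'e polynomial $\mathfrak b(\mathcal A)\in\mathbb Z[t]$~\cite{MP03,Fichou,MP11}; see~\cite[Thm.~4.14]{Camp} for the combined statement.
It is additive on disjoint unions, multiplicative on products, and invariant under bijections with $\mathcal{AS}$ graph.
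It satisfies $\mathfrak b(\R^m)=t^m$, and its leading coefficient is positive whenever $\mathcal A\neq\emptyset$.

\begin{theorem}\label{thm:sharp}
Let $(P,Q)$ be admissible and $X\in\Gq$.
\begin{enumerate}
\item If $\kappa<\infty$, then for every continuous injection $\phi:\T_X\to\mathcal M_X$, the set $\mathcal M_X\setminus\phi(\T_X)$ has topological dimension at least $d-\kappa$.
In particular, the codimension in Theorem~\ref{thm:main}(a) is exactly $\kappa$.
\item If $\varrho=-1$, then no rational map $\phi:\T_X\to\Gq$ is injective.
\end{enumerate}
\end{theorem}

\begin{proof}
(\textit{a}) We use homology with coefficients in $\mathbb Z_2$.
By Proposition~\ref{prop:coordinates}, $\mathcal M_X$ is homotopy equivalent to a component of $\mathcal C$.
The first nontrivial homotopy group occurs in degree $m-k$ for $\mathrm{St}(k,m)$ with $1\le k<m$, in degree $1$ for $\mathrm{SO}(m)$ with $m\ge2$, and in degree $2(m-k)+1$ for the manifold of orthonormal $k$-frames in $\mathbb C^m$.
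In each case it is $\mathbb Z$ or $\mathbb Z_2$~\cite[Sec.~25]{Steenrod}.
Since a factor is a retract of a product, the Hurewicz theorem and~\eqref{eq:kappa} give $H_\kappa(\mathcal M_X)\ne0$.

By invariance of domain, $\mathcal V=\phi(\T_X)$ is open and homeomorphic to $\R^d$.
Thus $H_\kappa(\mathcal V)=0$, and the exact sequence of the pair gives $H_\kappa(\mathcal M_X,\mathcal V)\ne0$.
By duality~\cite[Sec.~6.9]{Spanier}, this group is the compactly supported \v Cech cohomology of $\mathcal M_X\setminus\mathcal V$ in degree $d-\kappa$.
That cohomology vanishes above the topological dimension, which proves the claim.

(\textit{b}) By~\eqref{eq:congruence}, we may assume that $\Gq=\mathrm{Sp}(p,n)$.
Its points are the tuples $(x_1,y_1,\dots,x_k,y_k)$, $k=p/2$, with $x_i^\top Qy_j=\delta_{ij}$ and $x_i^\top Qx_j=y_i^\top Qy_j=0$.
We choose these vectors one at a time.
Given the first $j$ pairs, $x_{j+1}$ is any nonzero solution of a homogeneous linear system of full row rank $2j$.
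The vector $y_{j+1}$ is then any solution of a linear system of full row rank $2j+1$.

At each stage, partition the set of previous choices according to the first nonzero maximal minor of the system.
Over each part, the free variables identify the set of extended tuples with the product of that part and $\R^{n-2j}\setminus\{0\}$ or $\R^{n-2j-1}$, respectively.
The parts and the graphs of these bijections are Boolean combinations of algebraic sets.
Hence
\begin{equation*}
\mathfrak b(\mathrm{Sp}(p,n))=\prod_{j=0}^{k-1}(t^{n-2j}-1)\,t^{n-2j-1}=t^d-t^{\,d-(n-p+2)}+\text{terms of lower degree}.
\end{equation*}
Suppose that $\phi$ is rational and injective.
Its graph is algebraic, so that its image is an $\mathcal{AS}$ set with polynomial $t^d$.
The complement of the image then has a nonzero polynomial with leading coefficient $-1$, which is impossible.
\end{proof}

\subsection{Specialization}

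On $\mathrm{St}(p,n)$ there are no nonzero odd matrices, and $\Rh$ is the Cayley retraction $\cR^{\mathsf{cay}}$.
Formula~\eqref{eq:alpha} reduces to $\alpha_A=0$ and $\alpha_D=(2\beta-1)DA$, in agreement with~\cite[Sec.~5.4]{PG}.
Since $A$ is skew-symmetric, $I-(\beta-\frac12)A$ is nonsingular, and one update realizes the whole correction.
Thus
\begin{equation*}
Z=XA+D\ \longmapsto\ \cR_X^{\mathsf{cay}}\bigl(XA+D(I-(\beta-\tfrac12)A)\bigr)
\end{equation*}
is a second-order retraction with a closed-form inverse for every $\beta>0$.
It is rational, in contrast with Theorem~\ref{thm:sharp}(b).

On $\mathrm{Sp}(2,2)$, the group of $2\times2$ matrices of determinant one, take $X=I$.
The Cayley retraction is undefined on the surface $\det Z=-4$.
The quasi-geodesic retraction is $\exp(Z)$, which is not injective and misses the open set of matrices of trace less than $-2$.
Here $\pi(Y)$ is the orthogonal polar factor of $Y$.
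The retraction of Theorem~\ref{thm:main} therefore reaches every matrix in the group exactly once, except for the symmetric negative-definite ones.

For $P=1$ and $Q=\mathrm{blkdiag}(1,-I_{n-1})$, we have $\kappa=\infty$, and $\cR_X$ is a diffeomorphism onto an entire sheet of the hyperboloid.

\section{Conclusions and Perspectives}\label{sec:conclusion}

For every admissible pair and every canonical-like metric, a single retraction on $\Gq$ can be global, second-order, and invertible in closed form on a dense subset of each component.
After the normal forms of $P$ and $Q$ are computed, its cost has the same order as that of the Cayley retraction.
The dimension of the missed set is the smallest that the topology of $\Gq$ permits, and in the skew-symmetric case a non-rational operation is unavoidable.

Two questions are left open.
First, our results concern exact arithmetic and orders of complexity.
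The formulas involve more operations than the Cayley retraction, and we have not tested their speed or their floating-point stability, which may suffer when $X^\top X$ is ill-conditioned.
Second, it remains to determine which symmetric indefinite pairs admit an injective rational global retraction.

\begin{thebibliography}{99}
\small
\bibitem{PG} Z.~Peng and B.~Gao. Generalized quadratic matrix manifolds: Riemannian geometry and computations. arXiv:2610.28159, 2026.
\bibitem{AMS} P.-A.~Absil, R.~Mahony, and R.~Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
\bibitem{Boumal} N.~Boumal. \emph{An Introduction to Optimization on Smooth Manifolds}. Cambridge University Press, 2023.
\bibitem{JZ2} R.~Jensen and R.~Zimmermann. Conditioning and interpolation error bounds for second-order Stiefel retractions with closed-form inverses. arXiv:2608.28073, 2026.
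\bibitem{ZhuSato} X.~Zhu and H.~Sato. Riemannian conjugate gradient methods with inverse retraction. \emph{Comput. Optim. Appl.}, 77, 2020.
\bibitem{WenYin} Z.~Wen and W.~Yin. A feasible method for optimization with orthogonality constraints. \emph{Math. Program.}, 142, 2013.
\bibitem{GSAS} B.~Gao, N.~T.~Son, P.-A.~Absil, and T.~Stykel. Riemannian optimization on the symplectic Stiefel manifold. \emph{SIAM J. Optim.}, 31, 2021.
\bibitem{BZ} T.~Bendokat and R.~Zimmermann. The real symplectic Stiefel and Grassmann manifolds: metrics, geodesics and applications. arXiv:2108.12447, 2021.
\bibitem{TS} D.~V.~Tiep and N.~T.~Son. Indefinite QR factorization based retraction and application to first-order optimization methods on the indefinite Stiefel manifold. arXiv:2612.03409, 2026.
\bibitem{JZ1} R.~Jensen and R.~Zimmermann. A new polar factor retraction on the Stiefel manifold with closed-form inverse. arXiv:2602.19923, 2026.
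\bibitem{Mostow} G.~D.~Mostow. On covariant fiberings of Klein spaces. \emph{Amer. J. Math.}, 77, 1955.
\bibitem{LWY} L.-H.~Lim, R.~T.~Wang, and H.~Yang. The Grassmannian of indefinite subspaces. arXiv:2608.30249, 2026.
\bibitem{Xiong} B.~Xiong, S.~Zhu, N.~Potyka, S.~Pan, C.~Zhou, and S.~Staab. Pseudo-Riemannian graph convolutional networks. \emph{Advances in Neural Information Processing Systems}, 35, 2022.
\bibitem{MPT} E.~Mac\'ias-Virg\'os, M.~J.~Pereira-S\'aez, and D.~Tanr\'e. Cayley transform on Stiefel manifolds. \emph{J. Geom. Phys.}, 123, 2018.
\bibitem{JHD} M.~Jauch, P.~D.~Hoff, and D.~B.~Dunson. Random orthogonal matrices and the Cayley transform. \emph{Bernoulli}, 26, 2020.
\bibitem{MQ} R.~I.~McLachlan and G.~R.~W.~Quispel. Splitting methods. \emph{Acta Numer.}, 11, 2002.
\bibitem{AL} E.~Anders\'en and L.~Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. \emph{Invent. Math.}, 110, 1992.
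\bibitem{MP03} C.~McCrory and A.~Parusi\'nski. Virtual Betti numbers of real algebraic varieties. \emph{C. R. Math. Acad. Sci. Paris}, 336, 2003.
\bibitem{Par} A.~Parusi\'nski. Topology of injective endomorphisms of real algebraic sets. \emph{Math. Ann.}, 328, 2004.
\bibitem{Fichou} G.~Fichou. Motivic invariants of arc-symmetric sets and blow-Nash equivalence. \emph{Compos. Math.}, 141, 2005.
\bibitem{MP11} C.~McCrory and A.~Parusi\'nski. The weight filtration for real algebraic varieties. In \emph{Topology of Stratified Spaces}. Cambridge University Press, 2011.
\bibitem{Camp} J.-B.~Campesato. On a motivic invariant of the arc-analytic equivalence. \emph{Ann. Inst. Fourier}, 67, 2017. Numbering as in arXiv:1512.07145.
\bibitem{Steenrod} N.~Steenrod. \emph{The Topology of Fibre Bundles}. Princeton University Press, 1951.
\bibitem{Spanier} E.~H.~Spanier. \emph{Algebraic Topology}. McGraw-Hill, 1966.
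\end{thebibliography}

\end{document}
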